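\documentclass[11pt]{article}
\usepackage{fullpage,amssymb,amsmath,amsthm,enumerate,algorithm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}

\def\Real{\mathbb{R}}
\def\E{\mathbb{E}}
\def\LP{\mathsf{P}}
\def\Top{\mathsf{Top}}
\def\Cluster{\mathsf{Cluster}}
\def\err{\mathrm{err}}
\def\diag{\mathrm{diag}}
\def\trace{\mathrm{tr}}

\title{Sharp Limits of Postprocessing for the Hottopixx Method\\ Under Noisy Separability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hottopixx finds the basis of a noisy separable nonnegative matrix by solving a linear program and then clustering the columns, guided by the diagonal of the solution and by the distances between columns.
Mizutani's version needs no estimate of the noise level $\epsilon$.
Its error is $O(r\epsilon/\kappa)$ for noise up to order $\kappa\omega/r$, where $r$ is the factorization rank, $\kappa$ measures the conditioning of the basis, and $\omega$ is the least distance between basis columns.
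He asked how tight these bounds are.
We show that both are tight for his algorithm, and we determine how far any other postprocessing of the same data can go: the best possible noise tolerance is
$\Theta(\min\{\kappa/r,\ \kappa^2+\kappa\omega/r\})$.
The lower bound holds for every optimal solution of the linear program, even if the postprocessing knows $\epsilon$ and has unlimited time.
It is matched by changing one threshold in Mizutani's algorithm, which also reduces the error to the optimal order $\epsilon/\kappa$.
We further show that the off-diagonal entries of the solution overcome this barrier, and we find the exact order of the tolerance without postprocessing, proving a bound conjectured by Gillis.
\end{abstract}

\section{Introduction}

A nonnegative matrix is $r$-separable if $r$ of its columns, called the basis, generate all of its columns with nonnegative coefficients.
Nonnegative matrix factorization (NMF) is NP-hard in general \cite{Vav09}, but Arora et al.\ \cite{Aro12} showed that the basis of a separable matrix can be found efficiently, even after a small perturbation.
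Algorithms for this task are compared by the amount of noise they tolerate and by the error of the columns they return.

Hottopixx, due to Bittorf et al.\ \cite{Bit12}, uses linear programming (LP) to distribute a total weight of $r$ among the columns, and it returns the $r$ heaviest.
Near-duplicates of a basis column can split its weight.
Gillis \cite{Gil13} therefore added postprocessing that gathers the weight of nearby columns into clusters.
Mizutani \cite{Miz21} redesigned both the LP and the postprocessing so that neither needs the noise level as input.

Mizutani left open whether his guarantees are tight, and there are two reasons to suspect that they are not.
First, his LP minimizes a residual, yet his analysis uses only that the minimum is at most twice the noise level.
The known bad examples for Hottopixx \cite{Gil13,Gil14} rely on an adversarial objective vector, and his LP has no such vector.
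Second, his postprocessing is just one way of combining weights and distances, and a better way might exist.

This paper settles both points.
We show that noise can play the role of the adversarial objective: any weight vector that supports a small residual becomes the unique optimal one after a comparable amount of noise and some extra columns are added.
With this tool we construct three inputs that have identical optimal weights and identical pairwise distances, but incompatible bases.
They limit every postprocessing of weights and distances, and we give an algorithm that reaches the limit.

Section \ref{Sec: Prelim} fixes the setting, and Section \ref{Sec: Main} states the results and relates them to earlier work.
Section \ref{Sec: Model} contains two lemmas on the LP.
Sections \ref{Sec: Without} and \ref{Sec: With} treat Hottopixx without and with postprocessing.

\subsection{Notation and Symbols}
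The $u$th column of a matrix $A$ is $a_u$ or $A(:,u)$, and $e_u$ is the $u$th unit vector.
For a matrix, $\|A\|_1=\max_u\|a_u\|_1$.
We put $[n]=\{1,\dots,n\}$.
Inequalities between vectors are entrywise.
For a vector $p$ and an index set $S$, we write $p(S)=\sum_{u\in S}p(u)$ and call it the score of $S$.

\section{Problem and Preliminaries}\label{Sec: Prelim}

We work under the assumption of \cite{Miz21}, with $r\ge2$ throughout.

\begin{asm}\label{Asm}
$A=V+N\in\Real^{d\times n}$, where $V=WH$, $W\in\Real_+^{d\times r}$, and $H=[I,\bar H]\Pi\in\Real_+^{r\times n}$ for a permutation matrix $\Pi$.
The columns of $W$ and $H$ have unit $L_1$ norm, and $\|N\|_1\le\epsilon<1$.
\end{asm}

We call $\epsilon$ the noise level.
The position in $H$ of the $j$th column of $I$ is the basis index $\phi(j)$, so $v_{\phi(j)}=w_j$.
The parameters of Gillis \cite{Gil13} are
\[
\kappa(W)=\min_{j}\min_{z\ge0}\Big\|w_j-\sum_{k\ne j}z(k)w_k\Big\|_1,\qquad
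\omega(W)=\min_{j\ne k}\|w_j-w_k\|_1,\qquad
\beta=\max_{j,u}\bar H(j,u).
\]
They satisfy $\kappa(W)\le1$ and $\kappa(W)\le\omega(W)\le2$.
The error of a list $J=(u_1,\dots,u_r)$ of column indices is
$\err(J)=\min_\pi\max_j\|w_j-a_{u_{\pi(j)}}\|_1$, where $\pi$ ranges over the permutations of $[r]$.

Mizutani's model is
\[
\LP(A,r):\quad\text{minimize }\|A-AX\|_1\quad\text{subject to}\quad\trace(X)=r,\quad 0\le X(u,i)\le X(u,u)\le1\quad(u,i\in[n]).
\]
We call $X$ \emph{admissible} if it satisfies these entrywise inequalities, $\trace(X)\le r$, and $\|A-AX\|_1\le2\epsilon$.
Every optimal solution is admissible, because the matrix with $H$ in rows $\phi(1),\dots,\phi(r)$ and zeros elsewhere is feasible and has residual at most $2\epsilon$.

The rule $\Top$ returns the indices of the $r$ largest diagonal entries of $X$.
This is Algorithm 1 of \cite{Miz21}, apart from a preliminary removal of identical columns that has no effect on our results.
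The rule $\Cluster(\gamma)$ is given in Algorithm \ref{Alg}.
A \emph{candidate with center $i$} is a set $S$ consisting of $i$ and the indices of the $k$ columns nearest to $a_i$, for some $k\ge0$.
Its \emph{radius} is $\max_{u\in S}\|a_u-a_i\|_1$.
However ties are broken, every closed ball about $a_i$ gives a candidate.

\begin{algorithm}[h]
\caption{$\Cluster(\gamma)$}\label{Alg}
\smallskip
Input: $A$, $r$, and an LP solution $X$. \quad Output: a list $J$ of $r$ indices.\\
Set $p_1=\diag(X)$. For $\ell=1,\dots,r$:
\begin{enumerate}[1.]
\item Among the candidates $S$ with $p_\ell(S)>\gamma$, let $S_\ell$ be one of least radius. If there is none, complete $J$ arbitrarily and stop.
\item Append an element of $S_\ell$ to $J$.
\item Obtain $p_{\ell+1}$ from $p_\ell$ by setting the entries in $S_\ell$ to zero.
\end{enumerate}
\end{algorithm}

Mizutani's postprocessing is $\Cluster(\frac r{r+1})$.
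With $\kappa=\kappa(W)>0$ and $\omega=\omega(W)$, Theorems 1 and 2 of \cite{Miz21} give
\begin{align}
\Top:&\qquad\err(J)\le\epsilon&&\text{if }\ \epsilon\le\frac{\kappa(1-\beta)}{9(r+1)},\label{Exp: M1}\\
\Cluster(\tfrac r{r+1}):&\qquad\err(J)\le\frac{136(r+1)}{\kappa}\epsilon&&\text{if }\ \epsilon<\frac{\kappa\omega}{578(r+1)}.\label{Exp: M2}
\end{align}

A \emph{distance rule} is any procedure that computes $J$ from the diagonal of an optimal solution of $\LP(A,r)$ and the distance matrix $(\|a_u-a_v\|_1)_{u,v}$.
It may be randomized, may take unlimited time, and may also be told $r$, $\epsilon$, $\kappa(W)$, $\omega(W)$ and the optimal value.
The clustering procedures of \cite{Gil13,Gil14,Miz21} use no more than this information.

\section{Main Results}\label{Sec: Main}

Our first two theorems answer the tightness question for (\ref{Exp: M1}) and (\ref{Exp: M2}).
In (\ref{Exp: M1}), the product of $1/r$ and $1-\beta$ can be replaced by their minimum, and by nothing of larger order.

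\begin{thm}\label{Thm: Top}
\begin{enumerate}[{\normalfont(a)}]
\item Let $A$ satisfy Assumption \ref{Asm} with $\kappa=\kappa(W)$. If
\[
\epsilon<\frac{\kappa(1-\beta)}{18\,((r-1)(1-\beta)+1)},
\]
then $\Top$ returns the basis indices for every admissible $X$. In particular, this holds if $\epsilon<\frac{\kappa}{36}\min\{\frac1r,1-\beta\}$.
\item Let $r\ge3$, $0<\kappa<\frac1{30}$ and $\frac12\le\beta<1$. Some $A$ satisfies Assumption \ref{Asm} with these parameters and $\epsilon=30\kappa\min\{\frac1r,1-\beta\}$, yet $\Top$ has $\err(J)\ge1-\beta>\epsilon$ for every optimal solution of $\LP(A,r)$.
\end{enumerate}
\end{thm}

In (\ref{Exp: M2}), the noise bound and the error bound are both tight up to constants.

\begin{thm}\label{Thm: Tight}
\begin{enumerate}[{\normalfont(a)}]
\item Let $r\ge11$ and $0<\kappa\le\omega\le\frac1{208}$. Some $A$ satisfies Assumption \ref{Asm} with $\kappa(W)=\kappa$, $\omega\le\omega(W)\le2\omega$ and $\epsilon\le14000\,\kappa\omega/r$, yet $\Cluster(\frac r{r+1})$ has $\err(J)\ge4\omega$ for every optimal solution and every choice in step 2.
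\item Let $r\ge3$, $0<\kappa\le1$ and $0<\epsilon\le\kappa/r$. Some $A$ satisfies Assumption \ref{Asm} with $\kappa(W)=\kappa$, $\omega(W)\ge1$ and noise level $\epsilon$, yet $\Cluster(\frac r{r+1})$ has $\err(J)\ge r\epsilon/(20\kappa)$ for every optimal solution when step 2 chooses an element of largest weight.
\end{enumerate}
\end{thm}

The choice in part (b) is the one implemented in \cite{Miz21}.
Part (a) also covers the centroid choice proposed later in \cite{Miz24}.

Our principal result concerns all distance rules at once. Put
\[
\Lambda=\min\Big\{\frac\kappa r,\ \kappa^2+\frac{\kappa\omega}r\Big\}.
\]

\begin{thm}\label{Thm: Lower}
Let $r\ge11$ and $0<\kappa\le\omega\le\frac1{208}$.
There are matrices $A^1,A^2,A^3$, with $O(r^2)$ rows and columns, that satisfy Assumption \ref{Asm} with $\kappa(W)=\kappa$, a common value $\omega(W)\in[\omega,2\omega]$, and a common noise level $\epsilon\le14000\,\Lambda$, such that the following hold.
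\begin{enumerate}[{\normalfont(a)}]
\item The three distance matrices are equal. The three problems $\LP(A^c,r)$ have the same optimal value, and all their optimal solutions have the same diagonal.
\item Any list $J$ has $\err(J)<4\omega$ for at most one of the three matrices.
\end{enumerate}
There is also such a triple with $\epsilon\le65\kappa/r$, in place of $\epsilon\le14000\,\Lambda$, for which the three problems have an optimal solution in common.
\end{thm}

Hence every distance rule has error at least $4\omega$ on one of the three inputs, with probability at least $2/3$ if it is randomized.
It does not help to run two deterministic distance rules and keep the better output, as the hybrid Algorithm 3 of \cite{Miz21} does, because both outputs are wrong on one of the inputs.

The last theorem shows that both statements of Theorem \ref{Thm: Lower} are sharp.
In the \emph{filtered} version of Algorithm \ref{Alg}, candidates with center $i$ are formed only from the indices in
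\[
N_i=\{u:\|X(:,u)-X(:,i)\|_1\le1/2\}.
\]
This version reads off-diagonal entries of $X$, so it is not a distance rule.

\begin{thm}\label{Thm: Upper}
Let $A$ satisfy Assumption \ref{Asm} with $\kappa=\kappa(W)>0$ and $\omega=\omega(W)$, and let $X$ be admissible.
\begin{enumerate}[{\normalfont(a)}]
\item If $\epsilon\le\frac{\kappa\omega}{216r}$ or $\epsilon\le\min\{\frac\kappa{108r},\frac{\kappa^2}{414}\}$, then $\Cluster(\frac34)$ has $\err(J)\le297\epsilon/\kappa$. In particular, this holds if $\epsilon\le\Lambda/630$.
\item If $\epsilon\le\frac\kappa{576r}$, then the filtered version of $\Cluster(\frac34)$ has $\err(J)\le297\epsilon/\kappa$.
\end{enumerate}
\end{thm}

Neither version needs the noise level.
Define the \emph{tolerance} of a rule as the supremum of the noise levels at which it guarantees $\err(J)<\omega$ for all inputs of factorization rank $r$ with $\kappa(W)\ge\kappa$ and $\omega(W)\ge\omega$.
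The error bound in (\ref{Exp: M2}) is below $\omega$, and so is $297\Lambda/(630\kappa)$.
Theorems \ref{Thm: Tight}--\ref{Thm: Upper} therefore give the following.

\begin{cor}
For $r\ge11$ and $0<\kappa\le\omega\le\frac1{208}$, the tolerance of Mizutani's postprocessing is $\Theta(\kappa\omega/r)$, and the largest tolerance of a distance rule is
\[
\Theta(\Lambda)=
\begin{cases}
\Theta(\kappa\omega/r)&\text{if }\kappa\le\omega/r,\\
\Theta(\kappa^2)&\text{if }\omega/r\le\kappa\le1/r,\\
\Theta(\kappa/r)&\text{if }\kappa\ge1/r.
\end{cases}
\]
\end{cor}

Thus the noise bound in (\ref{Exp: M2}) is optimal among all distance rules for ill-conditioned bases, and it can be improved by a factor of order up to $\min\{r,1/\omega\}$ for others.
Discarding the off-diagonal entries of $X$ can cost a factor of $r$.
For $\omega=1/r$ and $\kappa=1/r^2$, distance rules tolerate only $O(r^{-4})$, whereas the filtered rule tolerates $\Omega(r^{-3})$.
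Table \ref{Tab} collects the bounds.

\begin{table}[t]
\centering
\caption{Guarantees for the model $\LP$, up to absolute constants.}\label{Tab}
\smallskip
\begin{tabular}{llll}
\toprule
Rule & Noise level & Error & Noise level is optimal for\\
\midrule
$\Top$ & $\kappa\min\{1/r,1-\beta\}$ & $\epsilon$ & this rule\\
$\Cluster(\frac r{r+1})$ \cite{Miz21} & $\kappa\omega/r$ & $r\epsilon/\kappa$ & this rule\\
$\Cluster(\frac34)$ & $\Lambda$ & $\epsilon/\kappa$ & all distance rules\\
filtered $\Cluster(\frac34)$ & $\kappa/r$ & $\epsilon/\kappa$ & all rules given the distances and\\
&&& an arbitrary optimal solution\\
\bottomrule
\end{tabular}
\end{table}

The closest earlier work is that of Gillis \cite{Gil13} on the original model of \cite{Bit12}, which minimizes a user-supplied linear function of $\diag(X)$ over the admissible matrices of trace $r$.
Without postprocessing, he showed that $\epsilon<\kappa(1-\beta)/((r-1)(1-\beta)+1)$ is necessary, and conjectured that a constant multiple of this bound is sufficient.
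Theorem \ref{Thm: Top}(a) proves that conjecture.
For his postprocessing, he proved bounds of the same order as (\ref{Exp: M2}) and showed that $\epsilon<\kappa/(r-1)$ is necessary.
This left gaps of a factor $\omega$ in the noise level and $r$ in the error.
We take two ideas from the examples in \cite{Gil13,Gil14}: basis columns that barely protrude from the hull of the others, and the collection of small amounts of weight from many basis columns.
The new ingredients are the control of the optimum by noise, the false cluster at noise $\kappa\omega/r$, and the exact matching of distances.
Rounding an LP solution through balls of constant weight is familiar from the work of Lin and Vitter \cite{Lin92} on median problems.

The error order $\epsilon/\kappa$ in Theorem \ref{Thm: Upper} is the best possible one \cite{Gil13,Gil19}, so that theorem closes the gap in error noted in the concluding section of \cite{Miz21}.
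Arora et al.\ \cite{Aro12} reach this order for noise of order $\kappa^2$ when the noise level and conditioning are known, and Gillis \cite{Gil19} reaches it in exponential time.
Those methods work directly with the entries of $A$, and Theorem \ref{Thm: Lower} does not restrict them.
Tightness questions for the successive projection algorithm were treated by Barbarino and Gillis \cite{Bar25}.

\section{Solutions of the Model $\LP$}\label{Sec: Model}

\subsection{Scores of Anchors}

Let $A$ satisfy Assumption \ref{Asm} with $\kappa=\kappa(W)>0$ and $\omega=\omega(W)$.
By LP duality applied to the definition of $\kappa(W)$, there are vectors $g_1,\dots,g_r$ with
\[
\|g_j\|_\infty\le1/\kappa,\qquad g_j^\top w_j=1,\qquad g_j^\top w_k\le0\quad(k\ne j).
\]
For $0<t\le1$, define the anchors $T_j(t)=\{u:g_j^\top v_u>1-t\}$.
The next lemma is a variant of the weight estimates in \cite{Gil13,Miz21}.
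The difference is that our anchors are cut out by half-spaces instead of balls, which gives the term $\kappa(1-2t)$ in part (a).
The proof is in Appendix A.

\begin{lem}\label{Lem: Anchors}
Let $\epsilon\le1/9$, put $\delta=9\epsilon/\kappa$, and let $X$ be admissible with diagonal $p$.
\begin{enumerate}[{\normalfont(a)}]
\item If $u\in T_j(t)$, then $H(j,u)>1-t$ and $\|a_u-w_j\|_1\le2t+\epsilon$. If also $u'\in T_k(t)$ with $k\ne j$, then
\[
\|a_u-a_{u'}\|_1\ge\max\{\omega-4t,\ \kappa(1-2t)\}-2\epsilon.
\]
For $t\le1/2$, the sets $T_1(t),\dots,T_r(t)$ are disjoint.
\item Each column $x=X(:,i)$ satisfies $\|x\|_1\le1+\delta/2$ and $x(T_j(t))\ge1-(1-g_j^\top v_i+\delta)/t$.
\item $p(T_j(t))\ge1-\delta/t$.
\end{enumerate}
\end{lem}

\subsection{Prescribing the Optimal Diagonal}

Let $B\in\Real^{d\times n}$ satisfy Assumption \ref{Asm} with noise level $\eta\in(0,1/5)$.
For $p\in[0,1]^n$ with $p([n])=r$, let $\Delta(p)$ be the set of probability vectors $x\le p$.
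We say that $p$ \emph{supports $B$ within $\eta$} if, for each $u\in[n]$, there is $x_u\in\Delta(p)$ with $\|b_u-Bx_u\|_1\le\eta$.

Fix a nonempty set $U\subset[n]$ and a positive integer $M$.
For each $u\in U$, choose $q_u\in\Delta(p)$ with $q_u(u)=p(u)$.
Let $A$ have the columns
\begin{equation}\label{Exp: Extension}
a_u=\begin{bmatrix}b_u\\ \eta e_u\\ 0\end{bmatrix}\quad(u\in[n]),\qquad
a_{(u,k)}=\begin{bmatrix}Bq_u\\ \eta q_u\\ 3\eta e_{(u,k)}\end{bmatrix}\quad(u\in U,\ k\in[M]).
\end{equation}
We call the columns $a_{(u,k)}$ the \emph{witnesses} of $u$.
They are too numerous to represent themselves, and representing them well requires weight $p(u)$ on $u$.
Regarding the two lower blocks as noise, we see that $A$ satisfies Assumption \ref{Asm} with noise level $5\eta$.
Its basis is that of $B$ padded with zeros, the witnesses of $u$ have coefficient vector $Hq_u$, and its columns are distinct.

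\begin{lem}\label{Lem: Prescribe}
Let $p$ support $B$ within $\eta$, and let $p'$ be the diagonal of any optimal solution of $\LP(A,r)$.
\begin{enumerate}[{\normalfont(a)}]
\item $p'(u)\ge p(u)-4r/M$ for every $u\in U$.
\item If $U=[n]$ and $M=5n$, then $p'$ equals $p$ on $[n]$ and vanishes on the witnesses. The optimal value is $3\eta$, and there is an optimal solution that depends only on $p$ and the vectors $x_u,q_u$.
\end{enumerate}
\end{lem}

\begin{proof}
We first give a feasible solution whose witness rows are zero.
Its column $u\in[n]$ is $(1-t)x_u+te_u$, where $t\in[0,1]$ is chosen to make the $u$th entry equal to $p(u)$.
The residual of this column is at most $\eta+2\eta$.
Its column $(u,k)$ is $q_u$, with residual $3\eta$.
Hence the optimal value is at most $3\eta$.

Now let $X$ be optimal with diagonal $p'$, and let $s\le r$ be the total of $p'$ on the witnesses.
Given $u\in U$, choose $k$ such that $z:=p'((u,k))\le s/M$.
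Column $(u,k)$ of $X$ has the entry $z$ in position $(u,k)$ and an entry at most $p'(u)$ in position $u$.
Let $y$ be the sum of its entries at all other witnesses.
Its residual in the last block has norm $3\eta(1-z+y)$.
Its residual in row $u$ of the middle block is at least $\eta(p(u)-p'(u)-z-y)$, since that row of $A$ has entries at most $\eta$ at the witnesses.
Adding the two gives
\[
3\eta\ge3\eta+\eta\,(p(u)-p'(u)-4z+2y),\qquad\text{so}\qquad p(u)-p'(u)\le4s/M.
\]
This proves (a).
In case (b), summing over $u\in[n]$ gives $s\le4s/5$, so $s=0$.
Then $p'\ge p$ on $[n]$, and equality holds because both sum to $r$.
Since $z=0$, the residual is at least $3\eta$, and the solution given first is optimal.
\end{proof}

\section{Hottopixx without Postprocessing}\label{Sec: Without}

In $\Real^r$, put $o=(e_1+e_2)/2$ and $w_j=(1-\kappa)o+\kappa e_j$ for $3\le j\le r$.
For $0\le\alpha\le1$, put $y_\alpha=(1-\alpha)w_3+\alpha e_1$.
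Since $\|w_j-o\|_1=2\kappa$,
\begin{equation}\label{Exp: Flat}
\Big\|w_3-\frac{y_\alpha+\alpha e_2}{1+\alpha}\Big\|_1=\frac{2\alpha}{1+\alpha}\|w_3-o\|_1\le4\kappa\alpha.
\end{equation}

\begin{proof}[Proof of Theorem \ref{Thm: Top}]
(a) The hypothesis implies $\kappa>0$, $\beta<1$ and $\epsilon<1/18$, so Lemma \ref{Lem: Anchors} applies.
We have $T_j(1-\beta)=\{\phi(j)\}$, and thus $p(\phi(j))\ge1-\delta/(1-\beta)$ for every $j$.
Let $u$ be any other index.
As the sets $T_k(1/2)$ are disjoint, there is $j$ such that $u\notin T_k(1/2)$ for all $k\ne j$.
These $r-1$ sets also avoid $\phi(j)$. Therefore
\[
p(u)\le r-(r-1)(1-2\delta)-p(\phi(j))\le2(r-1)\delta+\frac\delta{1-\beta}.
\]
The hypothesis says exactly that the right side is less than $1-\delta/(1-\beta)$.

(b) Let $W=[e_1,e_2,w_3,\dots,w_r]$, $B=[W,y_{1-\beta}]$ and $\eta=6\kappa\min\{1/r,1-\beta\}$.
The functionals $\pm(e_1-e_2)$ and $e_j$, $j\ge3$, show that $\kappa(W)\ge\kappa$.
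Equality holds because $\|w_3-(1-\kappa)o\|_1=\kappa$.

If $1/r\le1-\beta$, let $p$ be $1-1/(r-2)$ on each $w_j$ and $1$ on the other three columns.
Replacing the missing fraction of $w_j$ by $o$ leaves a residual of $2\kappa/(r-2)\le\eta$.
Otherwise, let $p$ be $0$ on $w_3$ and $1$ elsewhere, and use (\ref{Exp: Flat}) with $\alpha=1-\beta$.
Columns of weight $1$ represent themselves, so in both cases $p$ supports $B$ within $\eta$.

Apply (\ref{Exp: Extension}) with $U=\{r+1\}$, $q_{r+1}=e_{r+1}$ and $M>4r(r+1)$.
The matrix $A$ has the required $\kappa$, $\beta$ and $\epsilon=5\eta$.
Lemma \ref{Lem: Prescribe}(a) gives $p'(r+1)>r/(r+1)$.
At most $r$ entries of $p'$ can be this large, so $\Top$ selects the index $r+1$.
The functional $e_1-e_2$ takes the value $1-\beta$ at this column and the values $0,\pm1$ at the basis columns.
Hence $\err(J)\ge1-\beta>30\kappa(1-\beta)\ge\epsilon$.
\end{proof}

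\section{Hottopixx with Postprocessing}\label{Sec: With}

\subsection{Construction}\label{Subsec: Construction}

We begin with the idea.
Each of $m=\Theta(r)$ basis columns, called donors, passes weight $1/m$ to a column at distance $\Theta(\omega)$.
A donor protrudes only $\kappa$ from the hull of the other basis columns, so this costs $O(\kappa\omega/r)$ in the residual.
The recipients lie within $\kappa$ of one another and form a false cluster of score $1$.
A true cluster can be spread to the same size at a cost of $O(\kappa^2)$.
We arrange that $L_1$ distances cannot tell the two kinds apart.

Let $r\ge11$ and $0<\kappa\le\omega\le1/208$.
Write $r=3m+5+e$ with $e\in\{0,1,2\}$. Then $m\ge2$ and $r\le6.5m$.
On a finite set $\Omega$ with the uniform measure, take uniform random signs
\[
\xi,\ \psi,\ \zeta_1,\ \zeta_2,\ \zeta_3,\ \nu_1,\ \nu_2,\qquad\chi=(\chi_1,\dots,\chi_m),\qquad\tau=(\tau_1,\dots,\tau_m).
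\]
We require that the seven single signs and the two vectors be mutually independent, and that $\chi$ and $\tau$ have the same distribution, with pairwise independent entries.
For each vector, one can take a random row of $m$ nonconstant columns of a Sylvester--Hadamard matrix of order at most $2m$.
Thus $|\Omega|\le512m^2$.

We identify a random variable $F$ satisfying $\E F=0$ and $|F|\le1$ with the column $(1+F)/|\Omega|\in\Real^\Omega$.
This column is nonnegative and has unit $L_1$ norm.
The identification preserves convex combinations, and the distance between $F$ and $F'$ is $\E|F-F'|$.

Fix parameters $\lambda\in[208\omega,1]$ and $\sigma\in[0,\kappa]$.
For $c\in\{1,2,3\}$, the matrix $B^c$ has five groups of columns.
The first is the \emph{frame}, which consists of the $r-m-2$ columns
\[
-\frac\xi2,\qquad\frac\xi2\pm\frac s4\quad(s\in\{\psi,\chi_1,\dots,\chi_m\}),\qquad\frac\xi2+\frac{\nu_i}4\quad(1\le i\le e).
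\]
The other groups are $G_0,\dots,G_3$, and $G_a$ consists of the columns $b_{a,1},\dots,b_{a,m}$ given by
\[
b_{a,k}=
\begin{cases}
\omega\chi_k+\kappa\tau_k&\text{if }a=0\quad\text{(donors)},\\
4a\omega\psi+(1-\lambda)\kappa\tau_k&\text{if }a=c\quad\text{(false cluster)},\\
4a\omega\psi+\sigma\chi_k+\kappa\zeta_a&\text{otherwise}\quad\text{(true clusters)}.
\end{cases}
\]
The basis $W^c$ consists of the frame, the donors, and the two columns $b_{a,1}$ with $a\notin\{0,c\}$.
It has $r$ columns.
Let $p$ be $1$ on the frame, $1-1/m$ on $G_0$, and $1/m$ on $G_1\cup G_2\cup G_3$.
This vector sums to $r$ and does not depend on $c$.
Finally, put
\[
\eta=\max\{2\kappa\lambda/m,\ 32\sigma\kappa\}\le\kappa.
\]

\subsection{Analysis}

\subsubsection{Properties of the Construction}

\begin{lem}\label{Lem: Support}
$B^c$ satisfies Assumption \ref{Asm} with basis $W^c$ and noise level $\eta$, and $p$ supports $B^c$ within $\eta$.
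If $\lambda=1$ and $\sigma=0$, the vectors $x_u$ can be chosen independently of $c$.
\end{lem}

\begin{proof}
Call a linear combination $y$ of $\psi,\chi_1,\dots,\chi_m$ \emph{flat}, and let $\|y\|_*$ be the sum of the absolute values of its coefficients.
The midpoint of $-\xi/2$ and $\xi/2\pm s/4$ is $\pm s/8$.
Hence the convex hull $Z$ of the frame contains every flat $y$ with $\|y\|_*\le1/8$.
For flat $y,y'$ and $t\in[0,1]$, it follows that
\begin{equation}\label{Exp: Slide}
\|y\|_*\le\tfrac1{16},\quad\|y'-y\|_*\le\tfrac t{16}\quad\Longrightarrow\quad y'=(1-t)y+tz\ \text{ for some flat }z\in Z.
\end{equation}
Indeed, for $t>0$ take $z=y+(y'-y)/t$.
The flat part $y$ of each $b_{a,k}$ has $\|y\|_*\le13\omega\le1/16$.
Note also that $\Delta(p)$ is convex and contains every probability vector on the frame.
In particular, frame columns represent themselves.

\emph{True clusters.}
Let $a\notin\{0,c\}$, and let $F$ be any convex combination of the columns in $G_a$.
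The flat parts of $F$ and $b_{a,k}$ differ by at most $2\sigma$.
By (\ref{Exp: Slide}) with $t=32\sigma\le1$, there is $z\in Z$ such that
\[
(1-t)F+tz=b_{a,k}-t\kappa\zeta_a.
\]
Taking $F=b_{a,1}$ shows that $b_{a,k}$ lies within $32\sigma\kappa\le\eta$ of the convex hull of $W^c$.
Taking for $F$ the average of $G_a$ gives the required vector in $\Delta(p)$.

\emph{Donors.}
Let $F=(1-\frac1m)b_{0,k}+\frac1mb_{c,k}$ and $t=\lambda/m$.
The flat parts of $F$ and $b_{0,k}$ differ by at most $13\omega/m\le t/16$, and the rest of $F$ is $(1-t)\kappa\tau_k$.
By (\ref{Exp: Slide}), there is $z\in Z$ such that
\[
(1-t)F+tz=\omega\chi_k+(1-t)^2\kappa\tau_k.
\]
The coefficients of this combination lie in $\Delta(p)$, and its distance from $b_{0,k}$ is at most $2t\kappa\le\eta$.

\emph{False cluster.}
The flat parts of $b_{0,k}$ and $b_{c,k}$ differ by at most $13\omega\le\lambda/16$.
By (\ref{Exp: Slide}), $b_{c,k}=(1-\lambda)b_{0,k}+\lambda z$ for some $z\in Z$.
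So $b_{c,k}$ lies in the convex hull of $W^c$.
Substituting the approximation of $b_{0,k}$ just found gives the required vector in $\Delta(p)$.

If $\lambda=1$ and $\sigma=0$, the columns within each of $G_1,G_2,G_3$ coincide, and we represent each by the average of its group.
We approximate $b_{0,k}$ by $(1-\frac1m)b_{0,k}+\frac1m\omega\chi_k$, where $\omega\chi_k\in Z$, with residual $\kappa/m$.
These coefficients do not depend on $c$.
\end{proof}

\begin{lem}\label{Lem: Distances}
Let each of $q,q'$ be the unit vector of a frame column or a probability vector on one of $G_0,\dots,G_3$.
\begin{enumerate}[{\normalfont(a)}]
\item If $q$ and $q'$ belong to different groups, then $\|B^cq-B^cq'\|_1\ge4\omega$.
\item If $\sigma=(1-\lambda)\kappa$, then $\|B^cq-B^cq'\|_1$ does not depend on $c$.
\end{enumerate}
\end{lem}

\begin{proof}
If a uniform sign $s$ is independent of $Y$ and $|Y|\le|\alpha|$, then
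\begin{equation}\label{Exp: Mask}
\E|\alpha s+Y|=\tfrac12\E\big(|Y+\alpha|+|Y-\alpha|\big)=|\alpha|.
\end{equation}
A convex combination of the columns in $G_a$ equals $4a\omega\psi+Y$, where $|Y|\le2\omega$ and $Y$ involves neither $\xi$ nor $\psi$.
By (\ref{Exp: Mask}) with $s=\psi$, combinations from $G_a$ and $G_{a'}$ with $a\ne a'$ are at distance exactly $4|a-a'|\omega$.
By (\ref{Exp: Mask}) with $s=\xi$, each of them is at distance exactly $1/2$ from every frame column, because $1/4+14\omega\le1/2$.
This proves (a), and it proves (b) for different groups.

The frame and $G_0$ do not depend on $c$.
Within $G_a$ for $a\ge1$, write $\alpha=q-q'$.
The distance is $(1-\lambda)\kappa\,\E|\sum_k\alpha(k)\tau_k|$ if $a=c$, and $\sigma\,\E|\sum_k\alpha(k)\chi_k|$ otherwise.
These are equal because $\chi$ and $\tau$ have the same distribution.
\end{proof}

\begin{lem}\label{Lem: Parameters}
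$\kappa(W^c)=\kappa$. Moreover, $\omega(W^c)$ lies in $[\omega,2\omega]$ and does not depend on $c$.
\end{lem}

\begin{proof}
Suppose that $|Y|\le1$ and that the functional $F\mapsto\E[Y(1+F)]$ is nonpositive on all basis columns but one.
Its value at the remaining column is then a lower bound on the distance from that column to the cone of the others.
For $b_{0,k}$ take $Y=\tau_k$, and for $b_{a,1}$ take $Y=\zeta_a$; both give $\kappa$.
For $-\xi/2$, the choice $Y=-\xi$ gives $1/2$.
For $\xi/2\pm s/4$, including $s=\nu_i$, the choice $Y=(\pm8s-1)/9$ gives $1/9$.
Thus $\kappa(W^c)\ge\kappa$, with equality because $b_{0,k}$ is at distance $\kappa$ from $\omega\chi_k\in Z$.

Two donors are at distance at least $\E[\chi_j(b_{0,j}-b_{0,k})]=\omega$ and at most $\omega\E|\chi_j-\chi_k|+\kappa\E|\tau_j-\tau_k|=\omega+\kappa$.
Two frame columns are at least $1/9$ apart, and all other pairs of basis columns are at least $4\omega$ apart by Lemma \ref{Lem: Distances}(a).
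Hence $\omega(W^c)$ is attained by two donors.
\end{proof}

\subsubsection{Lower Bounds}

Let $A^c$ be obtained from $B^c$ by (\ref{Exp: Extension}), with $U$ and $M$ as in Lemma \ref{Lem: Prescribe}(b).
For a frame column, we take $q_u=e_u$.
For the $k$th donor, $q_u$ has weight $1-1/m$ on that donor and $1/m$ on the cyclically next one.
For $u\in G_a$ with $a\ge1$, $q_u$ is uniform on $G_a$.
We count the witnesses of $u$ as members of the group of $u$.

By Lemmas \ref{Lem: Prescribe}, \ref{Lem: Support} and \ref{Lem: Parameters}, $A^c$ has the required values of $\kappa(W)$ and $\omega(W)$, optimal value $3\eta$, and unique optimal diagonal $p$, extended by zeros.
It has $O(r^2)$ rows and columns, and its noise level is
\begin{equation}\label{Exp: Noise}
\epsilon=5\eta\le\max\{65\kappa\lambda/r,\ 160\sigma\kappa\}.
\end{equation}
Lemma \ref{Lem: Distances}(a), applied to the first block, shows that a column of $A^c$ is at distance at least $4\omega$ from every column and every basis column of another group.
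The group $G_c$ contains no basis column.

\begin{proof}[Proof of Theorem \ref{Thm: Lower}]
Take $\sigma=(1-\lambda)\kappa$.
By (\ref{Exp: Noise}), the choice $\lambda=208\omega$ gives $\epsilon\le\max\{13520\kappa\omega/r,160\kappa^2\}$, and the choice $\lambda=1$ gives $\epsilon\le65\kappa/r$.
The better of the two gives $\epsilon\le14000\Lambda$.

The two lower blocks of $A^c$ do not depend on $c$, and neither do the distances in the first block, by Lemma \ref{Lem: Distances}(b).
This proves (a).
If $\err(J)<4\omega$ for $A^c$, each entry of $J$ lies in the group of the basis column matched to it.
Thus $J$ avoids $G_c$ and meets the other two of $G_1,G_2,G_3$.
This can hold for at most one $c$, which proves (b).
For $\lambda=1$, the last sentences of Lemmas \ref{Lem: Prescribe} and \ref{Lem: Support} give a common optimal solution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm: Tight}]
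(a) Take $A=A^1$ with $\lambda=208\omega$ and $\sigma=0$, so that $\epsilon\le13520\kappa\omega/r$.
The columns of positive weight in $G_1$ are within $\kappa+2\eta\le3\kappa<4\omega$ of one another.
As long as no chosen cluster has met $G_1$, there is therefore a candidate of score $1$ and radius less than $4\omega$.
The clusters $S_1,\dots,S_r$ cannot all avoid $G_1$: they would remove weight exceeding $r^2/(r+1)>r-1$, while the weight outside $G_1$ is $r-1$.
The first cluster to meet $G_1$ has radius less than $4\omega$, so it lies in $G_1$.
Any element chosen from it is at distance at least $4\omega$ from every basis column.

(b) With the notation of Section \ref{Sec: Without}, let $W=[e_1,e_2,w_3,e_4,\dots,e_r]$.
As in that section, $\kappa(W)=\kappa$, and $\omega(W)=1+\kappa$.
Put $\eta=\epsilon/5\le1/15$ and $\alpha=r\epsilon/(20\kappa)\le1/20$.
The matrix $B$ has $r$ groups of columns, each of total weight $1$.
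Every $e_j$ with $j\ne3$ is a group by itself.
The last group consists of $y_\alpha$ with weight $1/r$ and of $r$ copies of $w_3$ with weight $(r-1)/r^2$ each.
Its weighted average is $y_{\alpha/r}$.
By (\ref{Exp: Flat}), $w_3$ is approximated within $4\kappa\alpha/r=\eta$ using coefficients in $\Delta(p)$, and by convexity so is $y_\alpha$.
Thus $p$ supports $B$ within $\eta$.

Apply Lemma \ref{Lem: Prescribe}(b), with $q_u$ the restriction of $p$ to the group of $u$, and put the witnesses of $u$ in that group.
Columns of different groups are at least $1-2\alpha>1/2$ apart.
Columns of positive weight in one group are at most $2\alpha+2\eta<1/2$ apart.
So while some group is untouched, the chosen cluster has radius less than $1/2$ and lies in a single group.
A group has too little weight to supply two clusters, so each supplies exactly one.
The copies of $w_3$ have total weight $1-1/r<r/(r+1)$.
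The cluster of the last group must therefore contain the index of $y_\alpha$, which is its unique heaviest element.
The functional $e_1-e_2$ takes the value $\alpha$ there and the values $0,\pm1$ at the basis columns.
Hence $\err(J)\ge\alpha$.
\end{proof}

\subsubsection{Robustness to Noise}

\begin{proof}[Proof of Theorem \ref{Thm: Upper}]
If $\epsilon\le\Lambda/630$, one of the two conditions in (a) holds, because $216+414=630$.
We may assume $\epsilon>0$, since the case $\epsilon=0$ follows by letting a positive noise level tend to zero.
Use Lemma \ref{Lem: Anchors}, note that $\epsilon\le\delta/9$, and put
\[
t=3r\delta,\qquad T_j=T_j(t),\qquad K_j=T_j(5\delta)\subset T_j,\qquad U_j=[n]\setminus\bigcup_{k\ne j}T_k.
\]
Each hypothesis of the theorem gives $t\le1/4$. The sets $T_j$ are therefore disjoint, and
\begin{equation}\label{Exp: Scores}
p(K_j)\ge\frac45,\qquad p(U_j)\le r-(r-1)\Big(1-\frac1{3r}\Big)<\frac43.
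\end{equation}
We claim that the following hold.
\begin{enumerate}[(i)]
\item For each $j$, some candidate of radius at most $11\delta$ contains $K_j$.
\item A candidate of radius at most $11\delta$ meets at most one of $T_1,\dots,T_r$.
\end{enumerate}

In case (a), every $u\in K_j$ has $\|a_u-a_{\phi(j)}\|_1\le10\delta+2\epsilon\le11\delta$, which gives (i).
If $\epsilon\le\kappa\omega/(216r)$, then $\omega-4t\ge12r\delta\ge24\delta$.
Under the other condition, $\kappa(1-2t)\ge\kappa/2\ge23\delta$.
By Lemma \ref{Lem: Anchors}(a), columns from different sets $T_j$ are more than $22\delta$ apart, which gives (ii).

In case (b), we have $\delta\le1/(64r)$.
Let $C_j=T_j(1/2)$, and let $p^j$ agree with $p$ on $C_j$ and vanish elsewhere.
The sets $C_j$ are disjoint and each has score at least $1-2\delta$, so $p(C_j)\le1+2(r-1)\delta$.
For $u\in T_j$, the column $x=X(:,u)\le p$ has $x(C_j)\ge1-2t-2\delta$ by Lemma \ref{Lem: Anchors}(b). Hence
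\[
\|x-p^j\|_1=p(C_j)+\|x\|_1-2x(C_j)\le14r\delta+\tfrac52\delta\le16r\delta\le\tfrac14.
\]
It follows that $K_j\subset N_{\phi(j)}$, and (i) holds as before.
For $j\ne k$, we have $\|p^j-p^k\|_1\ge2-4\delta>3/2$, so columns of $X$ indexed by $T_j$ and by $T_k$ are more than $1$ apart.
No $N_i$ meets both sets, which gives (ii).

We now show by induction that each $S_\ell$ has radius at most $11\delta$ and lies in some $U_{j_\ell}$, with $j_1,\dots,j_\ell$ distinct.
Choose $j\notin\{j_1,\dots,j_{\ell-1}\}$.
The earlier clusters avoid $T_j$, so $p_\ell(K_j)\ge4/5$.
By (i), $S_\ell$ exists and has radius at most $11\delta$.
By (ii), it lies in some $U_{j_\ell}$.
If $j_\ell=j_h$ for some $h<\ell$, then, since $p_\ell$ vanishes on $S_h$, we get $p(U_{j_\ell})\ge p_h(S_h)+p_\ell(S_\ell)>3/2$.
This contradicts (\ref{Exp: Scores}) and completes the induction.

Finally, $S_\ell$ and $K_{j_\ell}$ are subsets of $U_{j_\ell}$ whose scores add to more than $4/3$, so they intersect.
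Every $u\in S_\ell$ therefore satisfies
\[
\|a_u-w_{j_\ell}\|_1\le22\delta+10\delta+\epsilon\le33\delta=297\epsilon/\kappa.\qedhere
\]
\end{proof}

\section{Concluding Remarks}

We determined, up to absolute constants, the noise tolerance of both algorithms analyzed in \cite{Miz21} and of the best postprocessing that uses the same data.
The results suggest two small changes to the method: a constant score threshold, and a filter based on the columns of the LP solution.

Our constants are far from matching, and the examples use adversarial noise, so they do not predict behavior under random noise.
The lower bounds also concern the model $\LP$ only.
Gillis and Luce \cite{Gil14} minimize the trace subject to a residual of at most $2\epsilon$, and they expect that the dependence on $r$ can be removed for that model with postprocessing.
Theorem \ref{Thm: Upper} applies to their solutions, which are admissible.
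Lemma \ref{Lem: Prescribe} does not, since it uses a residual bound smaller than $2\epsilon$.
We do not know whether the barrier $\kappa^2+\kappa\omega/r$ persists for their model.

\section*{Appendix A \quad Proof of Lemma \ref{Lem: Anchors}}

\begin{proof}
(a) The choice of $g_j$ gives $g_j^\top v_u\le H(j,u)\le1$ for all $u$.
So $u\in T_j(t)$ implies $H(j,u)>1-t$ and $\|v_u-w_j\|_1\le2(1-H(j,u))\le2t$.
This yields the first assertions, the disjointness, and $\|v_u-v_{u'}\|_1\ge\omega-4t$.
Also $g_j^\top v_{u'}\le H(j,u')\le1-H(k,u')<t$, so
\[
\|v_u-v_{u'}\|_1\ge\kappa\,g_j^\top(v_u-v_{u'})\ge\kappa(1-2t).
\]
The noise changes a distance between two columns by at most $2\epsilon$.

(b) As in \cite{Gil13}, the normalization of $V$ and admissibility give
\[
\|x\|_1-1\le\|v_i-Vx\|_1\le3\epsilon+\epsilon\|x\|_1.
\]
Thus $\|x\|_1\le(1+3\epsilon)/(1-\epsilon)$, and both $\|x\|_1-1$ and $\|v_i-Vx\|_1$ are at most $4\epsilon/(1-\epsilon)\le\kappa\delta/2\le\delta/2$.
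With $T=T_j(t)$, it follows that
\[
g_j^\top v_i-\frac\delta2\le g_j^\top Vx\le x(T)+(1-t)\big(\|x\|_1-x(T)\big)\le t\,x(T)+1-t+\frac\delta2.
\]
Rearranging gives the claim.

(c) Take $i=\phi(j)$ in (b), and use $g_j^\top v_i=1$ and $x\le p$.
\end{proof}

\end{document}
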